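# Exact Polynomial-Time Regret of Crossover Designs for Stable Linear Treatment Regimes under Subexponential LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crossover trials are attractive for estimating individualized treatment regimes because each patient is seen under several treatments. Classical theory measures this benefit by a factor in the sample size. We show that, for polynomial-time estimators, the design can instead determine a level of regret that no polynomial number of patients will lower.

We allow arbitrary covariate distributions and any fixed number of treatments. The optimal regime is assumed to be *stable and linear*: the best treatment has the largest of several nonnegative linear scores, by a fixed factor. Assuming subexponential hardness of learning with errors (LWE), we find the exact worst-case regret attainable in polynomial time for every design with finitely many outcomes that satisfies a regularity condition. We do the same for two continuous crossover models.

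With normal errors of known covariance and effects bounded by one, a parallel trial guarantees no more than a coin toss. A $2\times2$ crossover without carryover permits any fixed accuracy, and unknown carryover bounded by one removes this gain entirely. With conditionally independent binary responses, the levels are $1/2$ for a parallel trial, $1/4$ for the $2\times2$ crossover, and $1/8$ when the second treatment is randomized afresh. For two treatments and linear regimes that need not be stable, the same levels are attained in quasi-polynomial time.

## 1 Introduction

An individualized treatment regime (ITR) recommends a treatment on the basis of a patient's covariates. Its regret is the mean outcome that it forgoes relative to the best regime. Most estimators of ITRs are built for parallel trials. They include penalized regression (Qian and Murphy, 2011), outcome weighted learning (Zhao et al., 2012; Chen et al., 2018), and maximization of an estimated value (Kitagawa and Tetenov, 2018; Athey and Wager, 2021).

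Nguyen et al. (2019) proposed using crossover trials instead. They applied outcome weighted learning to within-patient differences, added a plug-in correction for carryover, and proved consistency. Their simulations favored the crossover design. Estimators based on parallel trials are also consistent, however, so this theory does not say what the second period adds or how much of the gain survives carryover. The classical answer is a reduction in variance (Senn, 2002), which a parallel trial can match by enrolling more patients.

That answer presumes that a regime which fits the data well can be computed. Work on linear classification shows that this can fail.

- If labels are flipped at unknown, covariate-dependent rates below a known bound (Massart noise), an error close to that bound is attainable in polynomial time (Diakonikolas et al., 2019). Diakonikolas et al. (2024) extend the method to bandits.
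- Statistical query algorithms cannot efficiently do better (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022).
- Under subexponential LWE, no efficient algorithm improves on the bound by more than a constant factor (Diakonikolas et al., 2022).
- With three or more classes, statistical query hardness can arise when one row of the noise matrix is a mixture of the others (Diakonikolas et al., 2025).

These results concern particular noise models. A crossover trial produces several correlated responses whose law depends on unknown main effects, error distributions and carryover. In this paper we define one number, the *masked regret*, for any design and outcome model. We give an estimator that attains it in polynomial time when the design is regular and the optimal regime is stable and linear. Under subexponential LWE, we show that no polynomial-time estimator does better. We then evaluate the masked regret for the model of Nguyen et al. (2019) and for common designs with binary responses.

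As an example, consider a binary response and two populations. In the first, every patient responds to either treatment with probability $1/2$, independently across periods. In the second, responses are deterministic, and four equal groups respond to both treatments, to neither, to the first only, and to the second only. A $2\times2$ trial yields the same distribution of responses in both populations, an ambiguity of the kind stressed by Senn (2016). Giving everyone one treatment is optimal in the first population and loses $1/4$ in the second. Covariates that predict the better treatment resolve the ambiguity in principle. Our lower bound shows that using them for this purpose can be computationally infeasible. Our upper bound shows that, for stable linear regimes, such ambiguity is the only obstacle.

Section 2 defines the masked regret and the estimator. Section 3 states the main theorems, Section 4 compares designs, and Section 5 discusses limitations. Proofs are in the Appendix.

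## 2 Methodology

### 2.1 Existing Methods

Nguyen et al. (2019) code the treatments as $\pm1$, set $A_2=-A_1$, and assume

$$Y_j=\mu(X)+A_jc(X)+\delta_{A_1}(X)1\{j=2\}+\epsilon_j,\qquad j=1,2. \tag{1}$$

The optimal regime is $\operatorname{sign}c(X)$. They estimate it by minimizing a hinge loss weighted by the corrected difference $|Y_1-Y_2+\widehat\delta_{A_1}(X)|$.

Suppose that this regime is linear in $d$ covariates and that outcomes are bounded. Maximizing the estimated value over linear regimes, using the first period alone, gives regret $O(\sqrt{d/n})$ (Kitagawa and Tetenov, 2018). The limits studied below therefore come from computation.

### 2.2 The Masked Regret of a Design

Let there be $K\ge2$ treatments, with $K$ fixed. Covariates have finite precision: we take $X\in\mathbb Z^d$, $d\ge2$, with first coordinate $1$ and entries bounded by $2^d$.

Each patient has an unobserved *type* $\theta\in\Theta$. The type determines the mean outcome $y_\theta(a)$ under each treatment $a$. It also determines the law $Q_\theta$ of the patient's *record* $Z$, which lists the treatments and responses of all periods. In (1), a type consists of the values of $\mu,c,\delta_1,\delta_{-1}$ and the law of the errors. We call the family $(Q_\theta,y_\theta)_{\theta\in\Theta}$ the *design*; it includes the outcome model and does not depend on $d$. Put

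$$r_a(\theta)=\max_b y_\theta(b)-y_\theta(a),\qquad \Theta_a=\{\theta:r_a(\theta)=0\}.$$

We make two standing assumptions.

1. *Bounded loss:* $r_a(\theta)\le\bar r<\infty$.
2. *Randomization:* for each $a$, some function of $Z$ has mean $y_\theta(a)$ under every $Q_\theta$. Randomizing the first treatment ensures this.

A *population* with optimal regime $D_0$ is a law of $(X,\theta)$ under which $\theta\in\Theta_{D_0(X)}$ almost surely. We observe independent copies of $(X,Z)$, where $Z\mid(X,\theta)\sim Q_\theta$. The regret of a regime $D$ is $\mathcal R(D)=E\,r_{D(X)}(\theta)$.

For $0<\gamma\le1$, we call $D_0$ a *$\gamma$-stable linear regime* if there are linear functions $f_a$ such that, almost surely,

$$f_a(X)\ge0\ \text{ for all }a,\qquad f_{D_0(X)}(X)>(1+\gamma)f_b(X)\ \text{ for all }b\ne D_0(X).$$

This is multiplicative stability in the sense of Bilu and Linial (2012). It is weaker than the usual margin condition: if $\gamma\le|f(X)|\le1$, then $\operatorname{sign}f$ is $\gamma$-stable with scores $1\pm f$. The sizes of the treatment effects, and all nuisance functions, may vary arbitrarily with $X$ within the limits set by $\Theta$.

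For a finite mixture $\nu$ of types, let $Q_\nu$ and $r_a(\nu)$ denote the corresponding averages. We say that $\nu$ is *masked by $a$* if $Q_\nu=Q_{\nu'}$ for some finite mixture $\nu'$ of types in $\Theta_a$. The records from $\nu$ then look as though $a$ were best for every patient. The **masked regret** is

$$\rho=\max_a\ \sup\{r_a(\nu):\nu\text{ is masked by }a\}. \tag{2}$$

The estimator uses a dual description. Bounded functions $\ell_a$ of the record are *surrogate losses of level $\bar\rho$* if, for every $a$,

$$E_\theta\,\ell_a(Z)\ge r_a(\theta)\ \ (\theta\in\Theta),\qquad E_\theta\,\ell_a(Z)\le\bar\rho\ \ (\theta\in\Theta_a). \tag{3}$$

Their existence implies $\rho\le\bar\rho$, because $r_a(\nu)\le E_\nu\ell_a=E_{\nu'}\ell_a\le\bar\rho$.

Call a design *regular* if $Z$ takes finitely many values and, for each $a$, every function of $Z$ with mean zero throughout $\Theta_a$ has mean zero throughout $\Theta$. The second condition holds when the record probabilities are polynomials in a Euclidean parameter and each $\Theta_a$ contains an open set.

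**Lemma 2.1.** *Every regular design has surrogate losses of level $\rho$.*

### 2.3 The Proposed Estimator

The estimator is a decision list. Each round uses a linear program to find nonnegative patient weights under which some treatment has small surrogate loss.

Let $M_{ai}=\ell_a(Z_i)-\bar\rho$. The tuning parameters are an accuracy $\eta$, degrees $m_1,m_2$, and a number $\Lambda\ge1$; the last three are specified in Appendix A. Put $\psi(x)=x^{\otimes m_1}\in\mathbb R^N$, where $N=d^{m_1}$. Every polynomial of degree at most $m_1$ is linear in $\psi(x)$.

We use the following result of Diakonikolas et al. (2023), in the form recorded by Alman et al. (2026, Theorem 8).

**Forster decomposition.** *Given finitely many nonzero rational points in $\mathbb R^N$, a randomized polynomial-time algorithm finds, with high probability, a subspace $V\neq\{0\}$ and an invertible linear map $T:V\to\mathbb R^{\dim V}$ with two properties. The subspace contains at least a fraction $\dim V/N$ of the points. Over the points $u\in V$, the vectors $Tu/\|Tu\|_2$ have second-moment matrix at least $I/(2\dim V)$.*

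**Algorithm 1.** Let $U$ index the patients not yet covered by the list. While $|U|>\eta n$, do the following.

1. Compute $(V,T)$ for $\{\psi(X_i):i\in U\}$. Let $U_V=\{i\in U:\psi(X_i)\in V\}$ and $z(x)=T\psi(x)/\|T\psi(x)\|_\infty$.
2. By linear programming, find a treatment $a$ and a polynomial $q$ of degree at most $m_2$ such that the weights $q_i=q(z(X_i))$, $i\in U_V$, satisfy
$$0\le q_i\le1,\qquad \sum_i q_i\ge |U|/\Lambda,\qquad \sum_i q_i(M_{ai}-\eta)\le0. \tag{4}$$
Stop if there is no solution.
3. Choose $t\in[0,1)$ to minimize $\sum_{i:q_i>t}(M_{ai}-2\eta)$. Append the clause "if $\psi(x)\in V$ and $q(z(x))>t$, give $a$."

The regime $\widehat D$ follows the first applicable clause, and gives a fixed treatment if none applies.

Removing one region at a time follows Diakonikolas et al. (2019). Alman et al. (2026) use the Forster decomposition and random caps to find regions where a halfspace is nearly constant, in time $2^{\widetilde O(\sqrt d)}$. Here polynomial weights replace the caps. Their existence rests on Newman's (1964) construction, in the form used by Beigel et al. (1995) and Klivans et al. (2004).

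## 3 Theoretical Results

For records that are not finitely valued, we assume that the surrogate losses can be computed, and each $Q_\theta$ simulated, efficiently to any required precision. In the examples of Section 4 this is needed only for the explicit losses and types of Appendix C.

**Theorem 3.1.** *Suppose that the design has surrogate losses of level $\bar\rho$, and let $0<\eta<1$. With suitable tuning parameters, Algorithm 1 satisfies $\mathcal R(\widehat D)\le\bar\rho+\eta$ with probability at least $0.9$, using a sample size and running time of at most*

*(i) $d^{\,C\log(2/\gamma)\log(2/\eta)}$, if $D_0$ is a $\gamma$-stable linear regime;*

*(ii) $d^{\,C\log d\,\log(2/\eta)}$, if $K=2$ and $D_0$ is the sign of any linear function.*

*The constant $C$ depends only on $K$, $\bar r$ and $\sup_{a,z}|\ell_a(z)-\bar\rho|$.*

The lower bound requires a computational assumption. Let $s$ be uniform on $\{-1,1\}^k$. An *LWE sample* is a pair $(u,y)$ with $u$ uniform on $[0,1)^k$ and $y=s^\top u+e \bmod 1$, where $e$ is centered normal with standard deviation $k^{-6}$. In a *uniform sample*, $y$ is instead uniform and independent of $u$.

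**Assumption LWE.** *For every $\beta<1$, no algorithm running in time $2^{O(k^\beta)}$, even a nonuniform one, distinguishes LWE samples from uniform samples with constant advantage.*

Diakonikolas et al. (2022, Lemma 2.5) derive this form from subexponential hardness of the standard problem of Regev (2009). We allow nonuniform algorithms so that the constants describing a design can be built into the reduction.

**Theorem 3.2.** *Suppose that Assumption LWE holds, and that the design is regular or $K=2$. Fix $\eta>0$ and $0<\beta<1$. Consider any estimator that runs in time $d^{(\log d)^\beta}$ and returns a regime that can be evaluated in that time. It cannot, for all large $d$, achieve regret at most $\rho-\eta$ with probability at least $2/3$ in every population with a $1$-stable linear optimal regime. This remains true when the type is required to be a function of $X$.*

Fix $\gamma\in(0,1]$. Define the *efficient regret* of a design as the infimum of the regret bounds that polynomial-time estimators can guarantee, with probability $2/3$, over all populations with a $\gamma$-stable linear optimal regime. The preceding results determine it.

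**Corollary 3.3.** *Under Assumption LWE, the efficient regret of every regular design equals $\rho$. The same holds for every two-treatment design that has surrogate losses at all levels above $\rho$.*

## 4 Comparison of Designs

The values of $\rho$ below are unconditional. Corollary 3.3 applies in every case, so under Assumption LWE they are the exact efficient regrets for stable linear regimes.

**Proposition 4.1.** *Consider model (1), with $A_1$ a fair coin. The parallel design observes only $(A_1,Y_1)$.*

*(i) Let the errors be centered normal with a fixed known covariance, independent of $A_1$, and let $|\mu|,|c|\le1$. Then $\rho=1$ for the parallel design. For the $2\times2$ design, $\rho=0$ without carryover, and $\rho=1$ if the carryover is known only to satisfy $|\delta_{\pm1}|\le1$.*

*(ii) Let the errors have any law such that, given the type and $A_1$, they have mean zero and $\operatorname{Var}(\epsilon_1-\epsilon_2)\le\sigma_R^2$, where $\sigma_R>0$. Let $|\delta_{\pm1}|\le B$ and $|Y_j|\le M_0$, with $M_0$ sufficiently large in terms of $B$ and $\sigma_R$. Then the $2\times2$ design has*

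$$\rho=\tfrac12\Big(B+\sqrt{B^2+\sigma_R^2}\Big).$$

In part (i), the value $1$ is also the worst-case regret of choosing treatment by a coin toss. Thus, under Assumption LWE, no polynomial number of parallel-trial patients substitutes for a second period without carryover. Nor can any polynomial-time correction for carryover restore the guarantee once $|\delta_{\pm1}|\le1$ is all that is known.

In part (ii) with $B=0$, the level is $\sigma_R/2$. The within-patient standard deviation, which classically multiplies $n^{-1/2}$, appears here without that factor.

**Proposition 4.2.** *Let a type be a vector $p\in[0,1]^K$ of response probabilities. Let the binary responses be independent given the type and the treatments, with no carryover.*

*(i) The parallel design has $\rho=1-1/K$.*

*(ii) The crossover design that gives each treatment once has $\rho=(1-1/K)K^{-1/(K-1)}$.*

*(iii) For $K=2$, the design that assigns each of two periods by an independent fair coin has $\rho=1/8$, and no two-period design has a smaller value. The value remains $1/8$ if one allows any carryover and period effects that leave the second-period treatment difference unchanged, conditionally on the type and the first-period data.*

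The design in (iii) is that of Balaam (1968). Half of its patients never switch treatment, yet its masked regret is half that of the $2\times2$ design, even in the absence of carryover.

## 5 Discussion

Under Assumption LWE, and for stable linear regimes, regular designs can be compared through (2). This calculation involves neither covariates nor algorithms. It accounts for the number of periods, repeated treatments and knowledge about carryover in the same way: each matters through the populations that it prevents from being masked.

The results have three limitations. First, they concern the worst covariate distribution as the dimension grows. They do not conflict with consistency in a fixed dimension, or with polynomial-time guarantees under special covariate laws (Kalai et al., 2008). Second, the exponents in Theorem 3.1 are large, and Algorithm 1 is not intended for small trials.

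Third, exactness in polynomial time is proved only for stable regimes. For two treatments and arbitrary linear regimes, we show that $\rho$ can be approached in time $d^{O(\log d)}$ and, under Assumption LWE, cannot be beaten in time $d^{(\log d)^\beta}$ for any $\beta<1$. We do not know whether it can always be approached in polynomial time.

## Appendix

Throughout, $\mathcal Q_a$ is the convex hull of $\{Q_\theta:\theta\in\Theta_a\}$. In a regular design, every $\mathcal Q_a$ has the same affine hull $\mathbb A$ as $\{Q_\theta:\theta\in\Theta\}$.

### Appendix A

*Proof of Lemma 2.1.* Fix $a$. By (2), the convex sets $\{(Q_\nu,r_a(\nu))\}_\nu$ and $\mathcal Q_a\times(\rho,\infty)$ are disjoint in $\mathbb A\times\mathbb R$. Hence some nonconstant affine function $\lambda t-\phi(Q)$ is nonpositive on the first and nonnegative on the second. Letting $t\to\infty$ gives $\lambda\ge0$.

If $\lambda=0$, then $\phi$ is both nonnegative and nonpositive on $\mathcal Q_a$. It then vanishes on $\mathbb A$, a contradiction. So we may take $\lambda=1$. Writing $\phi(Q)=E_Q\ell_a$ gives (3). ∎

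Both theorems use the polynomial

$$H(u)=\prod_{j=0}^J(u+2^{-j})^{2m},\qquad m\ge1.$$

It is nonnegative and increases on $[0,\infty)$, and $H(-u)\le H(u)$ for $u\ge0$. If $2^{-j}\le u\le2^{1-j}$, then $|u-2^{-j}|\le(u+2^{-j})/3$. Therefore

$$H(-u)\le9^{-m}H(u)\qquad(2^{-J}\le u\le1). \tag{5}$$

Comparing factors also gives

$$\begin{gathered}H(-u)\le H(0)\quad(0\le u\le2^{-J}),\\ H(u)\ge(2^Ju)^{2m}H(0)\quad(u\ge0),\qquad H(1)\le2^{2m(J+1)^2}H(0).\end{gathered} \tag{6}$$

*Proof of Theorem 3.1.* Let $M\ge1$ bound $|\ell_a-\bar\rho|$. Put $\eta'=\eta/(2M)$, and let $m$ be the least integer with $K2^K9^{-m}\le\eta'$.

**Step 1: concentrated weights exist.** We claim that in every round there are $a$ and $q$ satisfying the first two conditions of (4), together with

$$\sum_iq_i1\{D_0(X_i)\ne a\}\le\eta'\sum_iq_i. \tag{7}$$

Write $z_i=z(X_i)$. For any vector $w$, the Forster property and $\|\cdot\|_\infty\le\|\cdot\|_2$ give $\sum_{U_V}(w^\top z_i)^2\ge\|w\|_2^2|U|/(2N)$. Also $(w^\top z_i)^2\le N\|w\|_2^2$. Hence

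$$\sum_{i\in U_V}(w^\top z_i)^2\ge\frac{|U|}{2N^2}\max_{i\in U_V}(w^\top z_i)^2. \tag{8}$$

*Case (i).* Take $J=\lceil\log_2(2K/\gamma)\rceil$, $m_1=m(J+1)K(K-1)$, $m_2=1$ and $\Lambda=2N^2$.

Let $f=\sum_af_a$, which is positive almost surely, and let $u_{ab}=(f_a-f_b)/f\in[-1,1]$. Where $D_0=a$, we have $u_{ab}\ge\gamma/(2K)$ for $b\ne a$. Define the nonnegative polynomials

$$G_{ab}=f^{2m(J+1)}H(u_{ab}),\qquad P_a=\prod_{b\ne a}G_{ab}\prod_{\{b,b'\}\not\ni a}(G_{bb'}+G_{b'b}),$$

where the last product is over unordered pairs of distinct treatments. Each $P_a$ has degree at most $m_1$.

Up to a positive factor common to all $a$, $P_a$ equals $\prod_{b\ne a}G_{ab}/(G_{ab}+G_{ba})$. This product is at least $2^{1-K}$ where $D_0=a$. By (5), it is at most $9^{-m}$ elsewhere. Thus, at every sample point,

$$\sum_aP_a1\{D_0\ne a\}<\eta'\sum_aP_a.$$

Divide by $\|T\psi(X_i)\|_\infty$ and sum over $U_V$. For some $a$, the function $P_a/\|T\psi\|_\infty$ satisfies (7) strictly, and so is not identically zero on $U_V$. It is linear in $z$. Scale it to have maximum $1$ on $U_V$. Then (8) gives $\sum q_i\ge\sum q_i^2\ge|U|/\Lambda$.

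*Case (ii).* Take $J=\lceil\log_2(12d^2)\rceil$, $m_1=1$, $m_2=2m(J+1)$ and $\Lambda=2^{2m(J+1)^2}$. The covariate space is finite, so we may write $D_0=\operatorname{sign}f$ with $f$ linear and nowhere zero on it.

Let $u$ be the positive multiple of $f/\|T\psi\|_\infty$ with $\max_{U_V}|u_i|=1$. It is linear in $z$. By (8), at least $|U|/(4d^2)$ points have $|u_i|\ge1/(2d)$. By (6),

$$S:=\sum_iH(|u_i|)\ge\frac{|U|}{4d^2}(6d)^{2m}H(0)\ge9^m|U|H(0).$$

By (5) and (6),

$$\sum_iH(-|u_i|)\le9^{-m}S+|U|H(0)\le2\cdot9^{-m}S.$$

Choose $a\in\{-1,1\}$ so that the points with $D_0=a$ contribute at least $S/2$ to $S$, and set $q=H(au)/H(1)$. Then $0\le q_i\le1$ and $\sum q_i\ge S/\{2H(1)\}\ge|U|/\Lambda$. The share of weight on $\{D_0\ne a\}$ is at most $4\cdot9^{-m}\le\eta'$. This proves the claim.

**Step 2: the number of rounds.** Any solution of (4) satisfies

$$\int_0^1\sum_{i:q_i>t}(M_{ai}-2\eta)\,dt=\sum_iq_i(M_{ai}-2\eta)\le-\eta|U|/\Lambda.$$

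The selected clause therefore covers at least $\eta|U|/(3M\Lambda)$ new patients, and $M_{ai}$ averages at most $2\eta$ over them. There are at most $L=\lceil3M\Lambda\eta^{-1}\log(1/\eta)\rceil$ rounds.

**Step 3: uniform convergence.** Split a clause according to which signed coordinate attains $\|T\psi(x)\|_\infty$. It becomes a Boolean formula in $O(N^2)$ polynomial inequalities of degree at most $m_1m_2$. The set $\{D_0=a\}$ is given, almost surely, by $K-1$ linear inequalities.

Let $\mathcal G$ consist of all sets defined by formulas of size at most $C_KLN^2$ in such inequalities, for a large enough constant $C_K$. By Sauer's lemma, one inequality cuts out at most $(n+1)^{d^{m_1m_2}}$ subsets of $n$ points. The logarithm of the growth function of $\mathcal G$ is thus $O(LN^2d^{m_1m_2}\log n)$.

Put $\xi=\eta^2/(2\Lambda)$, and let $\mathbb P_n$ denote the sample mean. By the Vapnik–Chervonenkis inequality, a sample size polynomial in $L,N,d^{m_1m_2},M$ and $1/\xi$ ensures that, with probability at least $0.95$,

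$$\sup_{G\in\mathcal G}|(\mathbb P_n-E)(\phi1_G)|\le\xi\qquad\text{for }\phi=1\text{ and for each }\phi=\ell_a-\bar\rho. \tag{9}$$

The output of the Forster algorithm can be checked, so repetition makes its total failure probability less than $0.05$. We now assume that neither failure occurs.

**Step 4: feasibility.** Take $(a,q)$ from Step 1. Let $G_t\in\mathcal G$ be the set of uncovered $x$ with $\psi(x)\in V$, $q(z(x))>t$ and $D_0(x)=a$. By (3), $E(\ell_a-\bar\rho)1_{G_t}\le0$. Using (9) and $|U|>\eta n$,

$$\sum_{i:D_0(X_i)=a}q_iM_{ai}=n\int_0^1\mathbb P_n(\ell_a-\bar\rho)1_{G_t}\,dt\le n\xi\le\frac\eta2\sum_iq_i.$$

By (7), the other patients contribute at most $(\eta/2)\sum q_i$. Hence (4) is feasible in every round.

**Step 5: regret.** Let $\Omega$ be the region covered by the list. Step 2 and (9) give

$$E(\ell_{\widehat D}-\bar\rho)1_\Omega\le2\eta+K\xi,\qquad P(\Omega^c)\le\eta+\xi.$$

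The first inequality in (3) now yields $\mathcal R(\widehat D)\le\bar\rho+(2+K+2\bar r)\eta$. Rounding the losses and the level upward to rational values adds $O(\eta)$. Rescale $\eta$. The running time is polynomial in the quantities of Step 3, and the choices in Step 1 give the stated bounds. ∎

### Appendix B

The following lemma produces a label that is either determined by the covariates or nearly independent of them. Nasser and Tiegel (2022) and Diakonikolas et al. (2025) use distributions with this property for statistical query bounds. Here they must be generated from LWE samples. Mixing frequencies, and discarding parameters that lead near a boundary, are ideas of Diakonikolas et al. (2022). The interleaved stripes and the blank component below allow any number of labels and avoid a loss in the constant.

**Lemma B.1.** *Fix a probability vector $\pi$ on $\{1,\dots,K\}$ and $\kappa\in(0,1)$. There is a procedure that converts input samples into independent pairs $(\hat x,L)$, with $\hat x\in\mathbb Z^k$ and $\|\hat x\|_\infty\le k^8$, in expected polynomial time per pair. For large $k$ it has the following properties.*

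*(a) On uniform input, $L$ is independent of $\hat x$, and its law tends to $\pi$.*

*(b) On LWE input with secret $s$, the following holds up to total variation error $e^{-\Omega(k^2)}$ per pair. There is a function $g=g(s^\top\hat x)\in\{0,1,\dots,K\}$ that changes value $O(\sqrt{k\log k})$ times as its argument increases, such that:*

- *$P(g=0)\le\kappa$;*
- *$L=g$ whenever $g\ne0$;*
- *$|P(L=l\mid\hat x)-\pi_l|\le\kappa\pi_l$ for all $l$ whenever $g=0$.*

*Proof.* Put $\tau=2\sqrt{\log k}$, $\sigma=\tau\sqrt k$ and $\omega=k^{-5}$. For $x\sim N(0,I_k)$, let $v=\tau s^\top x\sim N(0,\sigma^2)$. Implied constants may depend on $K$ and $\kappa$.

**Step 1: samples of a chosen frequency.** Let $\alpha\ge1/2$, and let $p_\alpha$ be the density of $\alpha\tau x\bmod1$ on $[0,1)^k$. Poisson summation gives $p_\alpha\le(1+O(k^{-2}))^k\le2$.

Read input samples until one is kept, keeping $(u,y)$ with probability $p_\alpha(u)/2$. Then draw $x$ from the standard normal law conditioned on $\alpha\tau x\equiv u\pmod1$. The resulting $x$ is standard normal. Since $s$ is integral, LWE input gives $y\equiv\alpha v+e$. Uniform input gives $y$ uniform and independent of $x$. We condition the noise on $|e|\le\omega$, which accounts for the stated error.

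**Step 2: the sampler.** Let $\zeta=\kappa/2$ and $I=\lceil16/(\kappa\zeta)\rceil$. The *stripes* are the intervals $2^{-j}[0.09,0.1]$, $j=1,\dots,IK$, labeled cyclically by $1,\dots,K$. They lie in $[\varphi_0,0.05]$, where $\varphi_0=0.09\cdot2^{-IK}$. Put

$$h=\frac{\zeta\varphi_0}{2\sigma},\qquad\Gamma(t)=\operatorname{dist}(t,\mathbb Z)-h|t|,\qquad\mathcal E=\{t:\Gamma(t)=0,\ h|t|\le0.3\}.$$

The function $\Gamma$ is $2$-Lipschitz, and $|\mathcal E|=O(\sigma)$. Each attempt draws $L\sim\pi$ and is of one of two kinds.

- *Blank*, with probability $\zeta/(1+\zeta)$. Set $\varphi=0$ and draw $\alpha$ uniformly from $[1-h,1+h]$.
- *Marked*, otherwise. Draw $\varphi$ uniformly from a uniformly chosen stripe with label $L$, and $\alpha$ uniformly from $[1-h/8,1+h/8]$. Discard the attempt if $\operatorname{dist}(\alpha v_0-\varphi,\mathbb Z)\le20\omega$ for some $v_0\in\mathcal E$.

A marked attempt is discarded with probability $O(\omega|\mathcal E|)=o(1)$.

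Next obtain $(x,y)$ from Step 1, and accept if $\operatorname{dist}(y-\varphi,\mathbb Z)\le\omega$. Output $L$ and the integer vector $\hat x$ nearest to $k^7x$, unless $\|\hat x\|_\infty>k^8$. This last rejection has negligible probability and depends only on $\hat x$. The number $\hat v=\tau s^\top\hat x/k^7$ satisfies $|\hat v-v|\le\omega$.

On uniform input, the variables $x$, $y$ and $(\alpha,\varphi,L)$ are independent, and acceptance has conditional probability $2\omega$. This proves (a). From now on the input is LWE.

**Step 3: the density.** Let $\xi$ be the sum of $-e$ and an independent uniform variable on $[-\omega,\omega]$. Its density $p_\xi$ is supported on $[-2\omega,2\omega]$. Given $(x,\alpha,\varphi)$, the acceptance probability is $2\omega\sum_{i\in\mathbb Z}p_\xi(\alpha v-i-\varphi)$.

Put $w=h|v|$, $\Delta_i=v-i-\xi$ and $W_i=[\Delta_i-w/8,\Delta_i+w/8]$. Integrate over $\alpha$, substituting $\alpha=(i+\varphi+\xi)/v$. The density of an accepted pair $(x,l)$ is proportional to the normal density of $x$ times $\pi_lF_l(v)$, where

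$$F_l(v)=\frac1{2w}\,E_\xi\sum_i\Big[\zeta1\{|\Delta_i|\le w\}+\frac8I\,n_l(i,\xi)\Big]. \tag{10}$$

Here $n_l(i,\xi)$ is a sum over the stripes with label $l$. Each stripe contributes the fraction of its points $\varphi$ that lie in $W_i$ and for which $((i+\varphi+\xi)/v,\varphi)$ is not discarded.

**Step 4: two facts about stripes.**

*(A) For large $k$, an interval with center $t$ and half-length at most $|t|/8+o(1)$ meets at most one stripe.*

If it meets a stripe, then $t$ is positive and bounded away from zero, and the ratio of its endpoints is at most $9/7+o(1)$. Points in different stripes have ratio at least $1.8$.

*(B) If $|\Delta_i|\le w$, then $|n_l(i,\xi)-n_{l'}(i,\xi)|\le2$ for all $l,l'$.*

Suppose first that $v$ is within $k^{-2}$ of $\mathcal E$. Then $|\Delta_i|\ge\operatorname{dist}(v,\mathbb Z)-2\omega\ge w-o(1)$. By (A), every $n_l$ lies in $[0,1]$.

Now suppose that $v$ is farther from $\mathcal E$, and ignore discarding for the moment. The fractions of successive stripes covered by $W_i$ form a unimodal sequence in $[0,1]$. Labels $l$ and $l'$ alternate, so their totals differ by at most $1$.

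To account for discarding, fix $v_0\in\mathcal E$. With $\alpha=(i+\varphi+\xi)/v$, the quantity $\alpha v_0-\varphi$ is affine in $\varphi$. Its slope has absolute value $|v-v_0|/|v|\ge1/(1+k^2|v_0|)$. Over admissible $(\alpha,\varphi)$ it varies by at most $h|v_0|/4+0.05<1/2$. Thus $v_0$ removes a set of $\varphi$ of measure at most $40\omega(1+k^2|v_0|)$. The total over $\mathcal E$ is $O(\omega k^2\sigma^2)=o(1)$. The stripes have fixed lengths, so (B) follows.

**Step 5: the function $g$.** Let $\{\hat v\}$ be $\hat v$ minus its nearest integer. Let $\widehat W$ be the interval with center $\{\hat v\}$ and half-length $h|\hat v|/8+4\omega$. Set $g=l$ if

$$h|\hat v|\le0.15,\qquad\Gamma(\hat v)>4\omega,\qquad\widehat W\text{ meets a stripe with label }l.$$

Such an $l$ is unique by (A). Otherwise set $g=0$. This function changes value $O(1)$ times per unit of $\hat v$ and vanishes for $|\hat v|>0.15/h$. It therefore changes value $O(\sigma)$ times.

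When $h|\hat v|\le0.15$, every nonzero term of (10) has $|\Delta_i|\le0.16$. So $i$ is the integer nearest to both $v$ and $\hat v$, and $W_i\subset\widehat W$. There are four cases.

1. *$h|\hat v|\le0.15$ and $\Gamma(\hat v)>4\omega$.* Then $\Gamma(v)>2\omega$, so $|\Delta_i|>w$ for all $i$. The blank terms vanish, and $F_l(v)=0$ for every $l\ne g$. Hence $L=g$. Points in this case with $g=0$ have probability zero.
2. *$h|\hat v|\le0.15$ and $|\Gamma(\hat v)|\le4\omega$.* In this range $\Gamma$ is nonpositive at integers and positive at half-integers. Between them it is linear, with slope at least $1/2$ in absolute value. So $v$ is within $9\omega$ of some $v_0\in\mathcal E$. Any marked pair with $|\alpha v-i-\varphi|\le2\omega$ has been discarded, and all $n_l$ vanish.
3. *$h|\hat v|\le0.15$ and $\Gamma(\hat v)<-4\omega$.* Then $\Gamma(v)<-2\omega$, so the only relevant $i$ has $|\Delta_i|\le w$.
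4. *$h|\hat v|>0.15$.* Then $w\ge0.1$, and $n_l(i,\xi)>0$ implies $|\Delta_i|\le0.05+w/8\le w$.

In cases 2–4, every term of (10) with some $n_l>0$ also contains $\zeta$. By (B),

$$F_l\le\Big(1+\frac{16}{I\zeta}\Big)F_{l'}\le(1+\kappa)F_{l'}\qquad\text{for all }l,l'.$$

Integrating over the $x$ that round to $\hat x$ gives the bound on $P(L=l\mid\hat x)$.

**Step 6: the probability that $g=0$.** For fixed $(\alpha,\varphi)$, the function $v\mapsto\sum_ip_\xi(\alpha v-i-\varphi)$ is nonnegative, has period $1/\alpha$, and has mean $1$. Its integral against the $N(0,\sigma^2)$ density over an interval is therefore the probability of that interval plus $O(1/\sigma)$.

By Chebyshev's inequality, a fraction at least $(1-\zeta^2)/(1+\zeta)-o(1)\ge1-\kappa$ of accepted attempts are marked and have $|v|\le\sigma/\zeta$, that is, $w\le\varphi_0/2$. For these, $|v-i-\varphi|\le w/8+2\omega$ for some $i$. Hence $\varphi\in\widehat W$ and $\Gamma(\hat v)\ge\varphi_0-9w/8-O(\omega)>4\omega$. Thus $g\ne0$. ∎

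*Proof of Theorem 3.2.* We may assume $\rho\ge\eta$. Suppose that an estimator with the stated guarantee exists.

**Step 1: masking with slack.** Choose $a$, and $\nu$ masked by $a$, with $r_a(\nu)>\rho-\eta/4$. By the randomization assumption, $\nu$ has the same mean outcomes as a mixture on $\Theta_a$. Hence

$$r_b(\nu)\ge r_a(\nu)\quad\text{for every }b. \tag{11}$$

Write $\nu=\sum_l\pi_l\nu_l$, with $\nu_l$ supported on $\Theta_l$. After an arbitrarily small change of $\nu$ that keeps it masked, there is $\kappa\in(0,\eta/(4\bar r))$ such that

$$\sum_l\tilde\pi_lQ_{\nu_l}\in\mathcal Q_a\quad\text{for every probability vector }\tilde\pi\text{ with }|\tilde\pi_l-\pi_l|\le\kappa\pi_l. \tag{12}$$

For a regular design, mix $\nu$ slightly with a mixture whose record law lies in the relative interior of $\mathcal Q_a$. The new $Q_\nu$ is interior to $\mathcal Q_a$ within $\mathbb A$, which gives (12).

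For $K=2$, (11) and $r_a(\nu)>0$ imply $\pi_a>0$. Increase $\pi_a$ slightly. Every nearby mixture is then a convex combination of the original $\nu$ and $\nu_a$, which again gives (12).

**Step 2: a simulated trial.** Generate $(\hat x,L)$ by Lemma B.1. Draw $\tilde\theta\sim\nu_L$ and $Z\sim Q_{\tilde\theta}$.

On LWE input, set $D_0=g$ where $g\ne0$ and $D_0=a$ where $g=0$. By the lemma and (12), the law of $Z$ given $\hat x$ belongs to $\mathcal Q_{D_0}$. The data therefore have the law of a population with optimal regime $D_0$. Its type $\theta$ can be coupled to equal $\tilde\theta$ where $g\ne0$.

**Step 3: linearity and stability.** The regime depends only on the integer $t=s^\top\hat x\in[-k^9,k^9]$. It changes at half-integers $t_1<\dots<t_R$ in this interval, where $R=O(\sqrt{k\log k})$. Put $u_j=(t-t_j)/(2k^9)$, so that $1/(4k^9)\le|u_j|\le1$. Take $m=1$ and $J=\lceil\log_2(4k^9)\rceil$ in $H$, and define

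$$P_i=\prod_{j\le i}H(u_j)\prod_{j>i}H(-u_j),\qquad i=0,\dots,R.$$

On the cell where exactly $i$ of the $t_j$ are less than $t$, we have $P_i>0$, and (5) gives $P_{i'}\le9^{-|i-i'|}P_i$. Let $f_b$ be the sum of the $P_i$ over the cells on which $D_0=b$. Then $0\le f_b\le f_{D_0}/4$ for $b\ne D_0$.

These scores are polynomials in $\hat x$ whose degrees have a bound of order $\sqrt k\log^{3/2}k$ that does not depend on $s$. Let $X$ list all monomials of $\hat x$ up to that degree, followed by $k$ independent fair bits. Then $D_0$ is a $1$-stable linear regime in $X$. The entries of $X$ are at most $2^d$ in absolute value, and $\log d=O(\sqrt k\log^{5/2}k)$. The estimator's running time and sample size $n$ are thus $2^{O(k^{\beta'})}$ for some $\beta'<1$.

**Step 4: types determined by covariates.** Independently for each possible value of $X$, draw one type from the conditional law of $\theta$ given that value. Every realization is a population in which $\theta$ is a function of $X$, with the same $D_0$ and the same law of $X$.

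Sampling $n+k$ patients from this random population agrees with the sampling in Step 2 unless a value of $X$ repeats. Because of the appended bits, a repeat has probability at most $(n+k)^22^{-k}=o(1)$.

**Step 5: the test.** Run the estimator on $n$ simulated patients, enforcing its time bounds and using a fixed treatment if they are exceeded. On $k$ further patients, compute the average $\widehat R$ of $r_{\widehat D(X)}(\tilde\theta)$.

On uniform input, $\tilde\theta$ is independent of $X$ and its law tends to $\nu$. By (11) and Hoeffding's inequality, $\widehat R>\rho-\eta/2$ with probability $1-o(1)$.

On LWE input, $\widehat R$ is at most the average of $r_{\widehat D(X)}(\theta)$, plus $\bar r$ times the frequency of $g=0$. Apply the estimator's guarantee and Hoeffding's inequality to each population of Step 4. With probability at least $2/3-o(1)$,

$$\widehat R\le\rho-\eta+\bar r\kappa+o(1)<\rho-\eta/2.$$

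Arithmetic and simulation can be carried out to a number of digits polynomial in the total running time, with negligible error. By Markov's inequality, the sampler can be stopped after $k$ times its expected running time. Comparing $\widehat R$ with $\rho-\eta/2$ then distinguishes the two inputs with constant advantage in time $2^{O(k^{\beta'})}$. This contradicts Assumption LWE. ∎

### Appendix C

In each case we give surrogate losses, which bound $\rho$ from above, and a masked mixture, which bounds it from below.

*Proof of Proposition 4.1.* Here $r_a=|c|-ac$ and $E(A_1Y_1)=c$. Put $W=A_1(Y_1-Y_2)$.

(i) The statistic $1-aA_1Y_1$ satisfies (3) at level $1$ in all three designs. Without carryover, $W$ is normal with mean $2c$ and known variance. Every polynomial in $c$ is then the mean of a polynomial in $W$. By the Weierstrass theorem, polynomial statistics satisfy (3) at every positive level.

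These statistics are unbounded, but they are uniformly integrable because the parameters are bounded. Truncating them and adding a small constant gives surrogate losses at every higher level.

For the lower bounds, let $\nu$ have $\mu=0$, $c=\pm1$ with equal probabilities, and $\delta_a=ac$. Let $\nu'$ have $c=0$, $\mu=\pm1$ with equal probabilities, and $\delta_a=-\mu$. Under both, $Y_1$ is $\epsilon_1$ plus a fair sign independent of $(A_1,\epsilon_1,\epsilon_2)$, and $Y_2=\epsilon_2$. Thus $\nu$ is masked by treatment $1$, and $r_1(\nu)=1$. Omitting the second period gives the parallel case.

(ii) Put $w=\sqrt{B^2+\sigma_R^2}$. Since $W=2c-A_1\delta_{A_1}+A_1(\epsilon_1-\epsilon_2)$, we have $2|c|-B\le E|W|\le2|c|+w$. Therefore

$$\ell_a=\tfrac12(B+|W|)-aA_1Y_1$$

satisfies (3) at level $(B+w)/2$.

For the lower bound, let $b=\pm B$ with equal probabilities, and let $W\in\{-w,w\}$ satisfy $E(W\mid b)=b$. Take $(b,W)$ independent of $A_1$. With $\lambda=w(w+B)/(2\sigma_R^2)$, define the bounded responses

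$$Y_1=\lambda A_1(W-b),\qquad Y_2=Y_1-A_1W.$$

Conditioning on $b$ represents this law as a mixture of types with $\mu=c=0$, $\delta_a=-ab$ and $\operatorname{Var}(\epsilon_1-\epsilon_2)=\sigma_R^2$.

Since $E(W-b\mid W)=\sigma_R^2W/w^2$, conditioning on $W=\pm w$ represents the same law as an equal mixture of types with $\mu=0$, $c=\pm(w+B)/2$, $\delta_a=\pm aB$ and $\epsilon_1=\epsilon_2$. This second mixture is masked by treatment $1$ and has loss $(w+B)/2$. ∎

*Proof of Proposition 4.2.* Record probabilities are polynomials in $p$, so the designs without carryover are regular.

(i) Let $\ell_a$ be an unbiased estimator of

$$(1-1/K)(1-p_a)+K^{-1}\sum_{b\ne a}p_b.$$

This quantity is nonnegative, is at least $p_b-p_a$ for every $b$, and is at most $1-1/K$ on $\Theta_a$. Conversely, the uniform mixture of the $K$ coordinate vectors has loss $1-1/K$. It has the same record law as the type $(1/K,\dots,1/K)\in\Theta_a$.

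(ii) Let $Y(b)$ be the response to treatment $b$, and take $\ell_a=\max_bY(b)-Y(a)$. Its mean is at least $r_a$. On $\Theta_a$ its mean is at most $x-x^K$, where $x=1-p_a$. The maximum of $x-x^K$ is the stated value, attained at $x=K^{-1/(K-1)}$.

For this $x$, let $\nu$ be the law of a type in $\{0,1\}^K$ with independent Bernoulli$(1-x)$ coordinates. It has the same record law as $(1-x,\dots,1-x)\in\Theta_a$, and $r_a(\nu)=x-x^K$.

(iii) Put $\Delta=p_1-p_{-1}$ and $S_j=A_j(2Y_j-1)$. Given the type and all earlier data, $S_j$ has mean $\Delta$, also under the permitted carryover and period effects. Hence

$$\ell_a=(1-4aS_1+4S_1S_2)/8$$

has mean $(1-2a\Delta)^2/8$. This is at least $\max(-a\Delta,0)$, and it is at most $1/8$ when $a\Delta\ge0$.

Conversely, consider the types $p_{\pm1}=(1\pm\Delta)/2$. In any two-period design, their record probabilities are polynomials of degree at most two in $\Delta$. Let $\nu$ give probabilities $1/4$ and $3/4$ to $\Delta=-1/2$ and $1/2$. Let $\nu'$ give probabilities $3/4$ and $1/4$ to $\Delta=0$ and $1$. Both have $E\Delta=E\Delta^2=1/4$. So $\nu$ is masked by treatment $1$, and $r_1(\nu)=1/8$. ∎
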